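\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\mean}{\boldsymbol{\mu}}
\newcommand{\dict}{\boldsymbol{\psi}}
\newcommand{\state}{\boldsymbol{\upsilon}}
\newcommand{\Xms}{\mathbf{X}_{\mathrm{ms}}}
\newcommand{\yms}{\mathbf{y}_{\mathrm{ms}}}
\newcommand{\muDMD}{\boldsymbol{\mu}\mathrm{DMD}}
\newcommand{\DFT}{\mathrm{DFT}}

\title{A short proof that over-sampling separates mean-subtracted companion DMD from the DFT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
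Dynamic Mode Decomposition (DMD) estimates Koopman eigenvalues from a time series.
In its companion matrix form, it can collapse to a temporal Discrete Fourier Transform (DFT) when the mean is removed from the data.
Seenivasaharagavan, Korda, Arbabi and Mezi\'c ruled out this collapse for linearly consistent data with $r$ Koopman modes and model order at least $r+1$.

We give a much shorter proof, which consists of writing down one polynomial and checking the sign of one inner product.
It also shows that linear consistency is unnecessary.
For noise-free samples of observables in the span of $r$ Koopman eigenfunctions, the minimum-norm companion model of order at least $r+1$ is never the DFT.
\end{abstract}

\tableofcontents

\section{Introduction}\label{s:intro}
The Koopman operator describes a nonlinear system through its linear action on observables \cite{koopman,mezic}.
Dynamic Mode Decomposition (DMD) estimates the eigenvalues of this operator from samples along a trajectory \cite{rowley,schmid}.
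The samples are often centered first, and this note concerns the effect of centering on the companion matrix form of DMD.

Chen, Tu and Rowley \cite{chen} found that the effect can be drastic.
If the first $n$ of the $n+1$ centered snapshots are linearly independent, then the DMD eigenvalues are roots of unity determined by $n$ alone, and DMD becomes a temporal Discrete Fourier Transform (DFT).
Hirsh, Harris, Kutz and Brunton \cite{hirsh} gave conditions under which this independence fails, together with numerical evidence that the collapse then disappears.
Seenivasaharagavan, Korda, Arbabi and Mezi\'c \cite{skam} showed that dependence alone does not prevent the collapse.
Their main theorem is that, for data with finitely many Koopman modes, linear consistency and over-sampling together do prevent it.
Their proof, the only one we know of, analyzes a Vandermonde factorization of the centered data in four cases.

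We give a direct proof of the following statement, which contains their theorem.

\begin{theorem}\label{thm:intro}
Let finitely many observables lie in the span of $r$ Koopman eigenfunctions, and sample them without noise at $n+1$ consecutive times along any trajectory.
Let $\{\tilde\lambda_i\}_{i=1}^n$ be the eigenvalues of mean-subtracted companion DMD, computed with the pseudo-inverse as in \eqref{eq:model}.
Then
\[
 n\ge r+1\quad\Longrightarrow\quad
 \{\tilde\lambda_i\}_{i=1}^n\ \neq\ \{z\neq1\mid z^{n+1}=1\}.
\]
\end{theorem}

Theorem~1.1 of \cite{skam} has the same conclusion under additional hypotheses: the data are linearly consistent, the Koopman eigenvalues are distinct, and none of the eigenfunctions vanishes at the initial state.

Here is the argument.
A monic polynomial of degree $n$ that vanishes at the Koopman eigenvalues \emph{and at $1$} expresses the last snapshot as a combination of the earlier ones, with a weight vector $\vc a$ whose entries sum to $1$.
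Such a relation survives mean subtraction.
The minimum-norm model $\vc c$ is therefore an orthogonal projection of $\vc a$, so $\vc c^H\vc a\ge0$.
But the DFT model is $(-1,\dots,-1)^T$, whose inner product with $\vc a$ is $-1$.

Sections~\ref{s:notation} and~\ref{s:prelim} fix the notation and review the earlier proof.
Section~\ref{s:results} states the theorem with its sharp threshold, followed by two by-products of the method.
Section~\ref{s:example} works through an example, and Section~\ref{s:conclusions} concludes.
The complete proof of the main theorem is Appendix~\ref{a:main}; the other appendices concern only the by-products.

\section{Notation}\label{s:notation}
Vectors and matrices are complex and set in bold.
We write $\one$ for the vector of $n$ ones, $\|\cdot\|$ for the Euclidean norm and $\#(L)$ for the size of a set $L$, and we take $0^0=1$.
A matrix $\vc M$ has conjugate transpose $\vc M^H$, null space $\mathcal N(\vc M)$ and Moore--Penrose pseudo-inverse $\vc M^\dagger$.
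The product $\vc M^\dagger\vc M$ is the orthogonal projector onto $\mathcal N(\vc M)^\perp$.

For $\vc w\in\C^n$, the companion matrix $\vc T[\vc w]$ has last column $\vc w$, ones on the first sub-diagonal and zeros elsewhere.
Its characteristic polynomial is
\[
 \chi_{\vc w}(t):=t^n-\sum_{j=1}^n w_jt^{j-1}.
\]
Every monic polynomial of degree $n$ equals $\chi_{\vc w}$ for exactly one $\vc w$.

\section{Preliminaries}\label{s:prelim}
We recall the setting of \cite{skam}, and then the result proved there.

\subsection{The Koopman operator}
The Koopman operator of a system $\state^+=\Gamma(\state)$ sends a complex-valued function $\psi$ of the state to $U\psi:=\psi\circ\Gamma$.
A Koopman eigenfunction (KEF) with eigenvalue $\lambda$ is a function $\phi$ with $U\phi=\lambda\phi$.
A \emph{dictionary} is a vector $\dict$ of $m$ observables, on which $U$ acts componentwise.

\begin{definition}[Finite Koopman mode expansion]
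The dictionary $\dict$ \emph{lies in the span of $r$ KEFs} if $\dict=\sum_{i=1}^r\phi_i\vc g_i$, where $U\phi_i=\lambda_i\phi_i$ and $\vc g_i\in\C^m$.
\end{definition}

Fix an initial state $\state_1$ and an integer $n\ge1$, the \emph{model order}.
The \emph{snapshots} are $\vc z_j:=\dict(\Gamma^{j-1}(\state_1))$ for $1\le j\le n+1$.
If $\dict$ lies in the span of $r$ KEFs, then $\phi_i\circ\Gamma^{j-1}=\lambda_i^{j-1}\phi_i$ gives
\begin{equation}\label{eq:snapshots}
 \vc z_j=\sum_{i=1}^r\lambda_i^{j-1}\vc b_i,
 \qquad \vc b_i:=\phi_i(\state_1)\,\vc g_i .
\end{equation}
The data are called \emph{over-sampled} if $n\ge r+1$.

\subsection{Dynamic Mode Decomposition}
Let $\vc X:=[\vc z_1\ \cdots\ \vc z_n]$.
Companion DMD \cite{rowley} fits the last snapshot by a combination of the earlier ones.
As in \cite{skam}, the coefficient vector is the minimum-norm least squares solution $\vc X^\dagger\vc z_{n+1}$.
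The DMD eigenvalues are the eigenvalues of $\vc T[\vc X^\dagger\vc z_{n+1}]$.

\subsection{Mean-subtracted Dynamic Mode Decomposition}
Mean-subtracted DMD, abbreviated $\muDMD$, applies this procedure to the centered snapshots.
With
\[
 \mean:=\frac1{n+1}\sum_{j=1}^{n+1}\vc z_j,\qquad
 \Xms:=[\vc z_1-\mean\ \ \cdots\ \ \vc z_n-\mean],\qquad
 \yms:=\vc z_{n+1}-\mean,
\]
its model is
\begin{equation}\label{eq:model}
 \vc c:=\Xms^\dagger\,\yms ,
\end{equation}
and its eigenvalues $\{\tilde\lambda_i\}_{i=1}^n$ are those of $\vc T[\vc c]$.

\begin{definition}[DMD-DFT equivalence \cite{skam}]
We write $\muDMD\equiv\DFT$ if
\[
 \{\tilde\lambda_i\}_{i=1}^n=\{z\neq1\mid z^{n+1}=1\}.
\]
\end{definition}

\subsubsection{The known route to non-equivalence}
The expansion of $\dict$ is \emph{non-redundant} if every $\vc g_i$ is non-zero, and $\state_1$ is \emph{spectrally informative} if every $\phi_i(\state_1)$ is non-zero \cite{skam}.
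The data are \emph{linearly consistent} \cite{tu} if some matrix $\vc A$ satisfies $\vc A\vc z_j=\vc z_{j+1}$ for $1\le j\le n$.

\begin{theorem}[{\cite[Theorems 1.1 and 4.3]{skam}}]\label{thm:known}
Suppose $\dict$ lies in the non-redundant span of $r$ KEFs with distinct eigenvalues, $\state_1$ is spectrally informative, and the data are linearly consistent.
If $n\ge r+1$, then $\muDMD\not\equiv\DFT$.
\end{theorem}

The proof in \cite{skam} first identifies $\vc c$ as an orthogonal projection of $-\one$, so that equivalence becomes the condition $\one\perp\mathcal N(\Xms)$.
It next uses linear consistency to show that the Koopman modes are independent.
It then factors the centered data through a Vandermonde matrix, whose form depends on whether $1$ is a node before centering and whether it is one afterwards.
The four resulting cases are settled using Vandermonde ranks, a lemma on the vanishing of $\mean$, and a comparison of the column spaces of the mode matrices.

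Our proof invokes none of these results, but it has the following antecedents.
The identification of the DFT with the model $-\one$ comes from \cite{chen,skam}, and orthogonal projection already appears in \cite{skam}, as just described.
Reading a recurrence off a polynomial that vanishes at the $\lambda_i$ is Prony's classical device \cite{prony}.
In the DMD literature, Pan and Duraisamy \cite[Theorem~1]{pan} obtain such recurrences for periodic signals, and \cite{skam} extends this, for a different purpose, to show that $\vc z_{n+1}$ is a linear combination of the earlier snapshots when $n\ge r$.
What we add is to make the combination \emph{affine} by including the root $1$, and to test the model against its weights.

\section{Separating DMD from the DFT with one polynomial}\label{s:results}
We state the main theorem, show that its threshold is sharp, and then quantify the separation.
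Throughout, let
\[
 L:=\{1\}\cup\{\lambda_1,\dots,\lambda_r\},\qquad s:=\#(L)\le r+1 .
\]

\subsection{Over-sampling alone prevents equivalence}

\begin{theorem}\label{thm:main}
Suppose $\dict$ lies in the span of $r$ KEFs.
Then, for every initial state,
\[
 n\ge s\quad\Longrightarrow\quad\muDMD\not\equiv\DFT .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

Since $s\le r+1$, Theorems~\ref{thm:intro} and~\ref{thm:known} follow.

\subsection{Locating the threshold}
A dictionary is \emph{Koopman invariant} if $U\dict=\vc A\dict$ for some matrix $\vc A$.
For such dictionaries, the orders $n\le r$ are classified in \cite[Section~4.2]{skam} by a further case analysis.
That classification can be recovered by counting the roots of a polynomial.

\begin{corollary}[\cite{skam}]\label{cor:threshold}
Suppose $\dict$ is Koopman invariant and lies in the non-redundant span of $r$ KEFs with distinct eigenvalues, and $\state_1$ is spectrally informative.
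Then
\[
 \muDMD\equiv\DFT\quad\Longleftrightarrow\quad n<s .
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{a:threshold}.
\end{proof}

Here $n<s$ means that either $n<r$, or $n=r$ and no $\lambda_i$ equals $1$.
In particular, the threshold in Theorem~\ref{thm:main} cannot be lowered in general.

\subsection{Distance to the DFT and delay embedding}
The centered snapshots sum to zero, so
\begin{equation}\label{eq:zerosum}
 \yms=-\Xms\one
 \qquad\text{and}\qquad
 \vc c+\one=(\vc I-\Xms^\dagger\Xms)\one .
\end{equation}
Thus $\vc c+\one$ is the orthogonal projection of $\one$ onto $\mathcal N(\Xms)$, and
\[
 \delta:=\|\vc c+\one\|/\sqrt n
\]
is the ``relative distance to DFT'' used in the experiments of \cite{skam}.
Taking $d$ \emph{time delays} means replacing $\dict$ by the stacked dictionary $(\dict,U\dict,\dots,U^d\dict)$.
We continue to write $n$ for the order of the resulting model, which is called $\theta$ in \cite{skam}.

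\begin{corollary}\label{cor:distance}
Suppose $\dict$ lies in the span of $r$ KEFs.
Fix $\state_1$ and $n$, and take $d\ge0$ time delays.
\begin{enumerate}
\item If $n\ge s$ and $|\lambda_i|\le1$ for all $i$, then
\[
 \delta^2\ \ge\ \frac{n+1}{n+1+4^s}.
\]
\item The value of $\delta$ is the same for all $d\ge r-1$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{a:distance}.
\end{proof}

The linear test systems of \cite[Section~5.2]{skam} have $r=7$ and $|\lambda_i|\le1$.
For them, the first part gives $\delta\ge\sqrt{9/65545}>10^{-2}$ at every order $n\ge8$.
For one of these systems, \cite{skam} reports that the computed distance at order $8$ falls sharply when $d$ rises from $6$ to $24$.
By the second part, the exact distance does not change.

\section{A worked example}\label{s:example}
The quarter turn $\Gamma(x,y)=(-y,x)$ has KEFs $x\pm\mathrm iy$ with eigenvalues $\pm\mathrm i$, so $r=2$ and $s=3$.
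Start at $(1,0)$, observe only $x$, and take $n=4$.
The snapshots are $1,0,-1,0,1$.
No linear map sends $0$ to $-1$, so the data are not linearly consistent and Theorem~\ref{thm:known} does not apply.
We find
\[
 \Xms=\tfrac15\begin{bmatrix}4&-1&-6&-1\end{bmatrix},\qquad
 \yms=\tfrac45,\qquad
 \vc c=\tfrac2{27}(4,-1,-6,-1)^T .
\]
The polynomial $t(t-1)(t^2+1)$ gives the weights $\vc a=(0,1,-1,1)^T$.
They sum to $1$ and satisfy $\Xms\vc a=\yms$.
Moreover $\vc c^H\vc a=\|\vc c\|^2=8/27$, whereas the DFT model would give $-1$.

If we instead observe both coordinates and take $n=2<s$, then $\Xms$ has the independent columns $(1,-\tfrac13)^T$ and $(0,\tfrac23)^T$.
By \eqref{eq:zerosum}, $\vc c=(-1,-1)^T$, as Corollary~\ref{cor:threshold} predicts.

\section{Conclusions and Future Work}\label{s:conclusions}
For noise-free data with finitely many Koopman modes, over-sampling makes the last snapshot an affine combination of the earlier ones.
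This alone keeps the minimum-norm companion model of the centered data away from the DFT, whether or not the data are linearly consistent.

All our statements concern exact arithmetic.
We have not examined the computations of \cite{skam}, and we leave open which numerical effect causes their dependence on the number of delays.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}

\paragraph{Step 1: The DFT model is $-\one$.}
The set $\{z\ne1\mid z^{n+1}=1\}$ consists of the $n$ distinct roots of $1+t+\dots+t^n=\chi_{-\one}(t)$.
Since $\chi_{\vc c}$ is also monic of degree $n$,
\begin{equation}\label{eq:dft}
 \muDMD\equiv\DFT\quad\Longleftrightarrow\quad\vc c=-\one .
\end{equation}

\paragraph{Step 2: An exact fit whose weights sum to $1$.}
Since $n\ge s$, we can define $\vc a\in\C^n$ by
\begin{equation}\label{eq:a}
 \chi_{\vc a}(t)=t^{n-s}\prod_{\lambda\in L}(t-\lambda).
\end{equation}
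Then $\chi_{\vc a}(1)=0$, that is, $\one^H\vc a=1$.
By \eqref{eq:snapshots},
\begin{equation}\label{eq:fit}
 \yms-\Xms\vc a
 =(\vc z_{n+1}-\mean)-\sum_{j=1}^na_j(\vc z_j-\mean)
 =\sum_{i=1}^r\chi_{\vc a}(\lambda_i)\,\vc b_i-\chi_{\vc a}(1)\,\mean
 =\vc 0 .
\end{equation}

\paragraph{Step 3: The sign.}
By \eqref{eq:model} and \eqref{eq:fit}, $\vc c=\Xms^\dagger\Xms\vc a$ is an orthogonal projection of $\vc a$.
Hence
\[
 \vc c^H\vc a=\|\vc c\|^2\ge0,
 \qquad\text{whereas}\qquad
 (-\one)^H\vc a=-1 .
\]
So $\vc c\ne-\one$. \qed

\section{Proof of Corollary~\ref{cor:threshold}}\label{a:threshold}
By Theorem~\ref{thm:main}, it remains to prove equivalence when $n<s$.

\paragraph{Step 1: The modes are independent.}
Koopman invariance reads $\sum_i\phi_i\,(\vc A\vc g_i-\lambda_i\vc g_i)=\vc 0$.
The $\phi_i$ are non-zero eigenfunctions with distinct eigenvalues, so they are linearly independent, and $\vc A\vc g_i=\lambda_i\vc g_i$.
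The $\vc b_i=\phi_i(\state_1)\vc g_i$ are then non-zero eigenvectors of $\vc A$ with distinct eigenvalues, so they too are independent.

\paragraph{Step 2: Counting roots.}
Let $D(t):=1+t+\dots+t^n$, so that $\mean=\frac1{n+1}\sum_iD(\lambda_i)\vc b_i$, and put
\[
 q:=\chi_{\vc c}-\frac{\chi_{\vc c}(1)}{n+1}\,D .
\]
By \eqref{eq:zerosum}, $\yms$ lies in the range of $\Xms$, so the fit \eqref{eq:model} is exact.
Expanding as in \eqref{eq:fit},
\[
 \vc 0=\yms-\Xms\vc c
 =\sum_{i=1}^r\chi_{\vc c}(\lambda_i)\,\vc b_i-\chi_{\vc c}(1)\,\mean
 =\sum_{i=1}^rq(\lambda_i)\,\vc b_i .
\]
By Step~1, $q$ vanishes at every $\lambda_i$.
It also vanishes at $1$, because $D(1)=n+1$.
Thus $q$ has $s$ distinct roots and degree at most $n<s$, so $q=0$.
As $\chi_{\vc c}$ and $D$ are both monic, $\chi_{\vc c}=D$.
Hence $\vc c=-\one$, and \eqref{eq:dft} gives equivalence. \qed

\section{Proof of Corollary~\ref{cor:distance}}\label{a:distance}

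\paragraph{The lower bound.}
The delayed dictionary lies in the span of the same KEFs as $\dict$, so \eqref{eq:fit} holds for it with $\vc a$ as in \eqref{eq:a}.
By \eqref{eq:zerosum} and \eqref{eq:fit}, the vector $\vc v:=\vc a+\one$ lies in $\mathcal N(\Xms)$.
Since $\vc c+\one$ is the orthogonal projection of $\one$ onto that subspace,
\[
 n+1=\one^H\vc v=(\vc c+\one)^H\vc v\le\sqrt n\,\delta\,\|\vc v\| .
\]
On the unit circle $|\chi_{\vc a}|\le2^s$, so Parseval's identity gives $1+\|\vc a\|^2\le4^s$.
Therefore $\|\vc v\|^2=\|\vc a\|^2+2+n\le n+1+4^s$, and
\[
 \delta^2\ge\frac{(n+1)^2}{n\,(n+1+4^s)}\ge\frac{n+1}{n+1+4^s}.
\]

\paragraph{Independence of the number of delays.}
Since $\prod_{i=1}^r(U-\lambda_i)$ annihilates $\dict$, every $U^k\dict$ is a linear combination of $\dict,U\dict,\dots,U^{r-1}\dict$.
Each row of $\Xms$ depends linearly on the corresponding observable.
Hence delays beyond $r-1$ only append rows that are combinations of the existing ones.
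They leave $\mathcal N(\Xms)$ unchanged, and therefore $\delta$ as well. \qed

\end{document}
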